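# Sharp Sparsity Exponents for Empirical Likelihood Tests with In-Sample and Cross-Fitted Lasso Projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the empirical likelihood test for one coefficient of a high-dimensional heteroscedastic linear model, in which the covariate of interest is projected on the others by the Lasso. We ask how dense this projection may be. The data are IID and sub-Gaussian, with a well-conditioned covariance matrix and a nondegenerate score variance. The error need only be uncorrelated with the covariates, and the dimension satisfies $p\ge n$ and $\log p=n^{o(1)}$.

Let the regression and the projection have $n^a$ and $n^b$ nonzero coefficients, with $0<a,b<1$. With cross-fitting and the usual penalty, Wilks' theorem holds if $\min(a,b)<1/2$ and $\min(a,b)+2\max(a,b)<2$. If either inequality is strictly reversed, the worst-case size tends to one. This region is strictly larger than the product-rate region $a+b<1$.

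If the projection is unrestricted and the best penalty at or above the usual level is used, the critical value of $a$ is $2/5$ with cross-fitting. Without cross-fitting, it is $1/2$ for conditionally centered errors and $1/4$ for uncorrelated errors. The main tool is a leave-one-out bound on the population covariances between a Lasso residual and the covariates. Under the best such penalty, their worst-case maximum is $n^{-1/3}$ up to a logarithmic factor.

# 1 Introduction

Inference for a single coefficient in a high-dimensional linear model usually rests on two Lasso fits (Zhang and Zhang, 2014; van de Geer et al., 2014). One regresses the response on all covariates. The other projects the covariate of interest on the remaining ones. Let $s$ and $s_w$ be the numbers of nonzero coefficients in the two population regressions.

Wang, Zhong and Cui (2018) applied empirical likelihood (EL) to the product of the two residuals and obtained a test that adapts to heteroscedasticity. For the Lasso, their conditions amount to $s,s_w=o(\sqrt n/\log p)$. Their model has conditionally centered errors, but their discussion states that uncorrelated errors suffice. They also give a screening variant, which assumes small population covariances between the projection residual and the omitted covariates in place of a sparse projection. This raises a question. Does the Lasso residual have such small covariances when the projection is dense, and how far does the test then remain valid under each error assumption?

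Several sufficient conditions are known. With errors independent of the design, no sparsity of the projection is needed (Javanmard and Montanari, 2014). Under misspecification, Bühlmann and van de Geer (2015) impose such sparsity and attribute it to their proof. Voltarelli and Oliveira (2026) retain a condition of this kind under weaker tails. With cross-fitting, the standard requirement is the product rate $ss_w\log^2p=o(n)$ (Chernozhukov et al., 2018). It has been relaxed for coefficient vectors of bounded $\ell_1$ norm (Chernozhukov, Newey and Singh, 2022), and Gaussian designs allow weaker conditions (Javanmard and Montanari, 2018; Bellec and Zhang, 2022). Specially built estimators also relax it under conditional mean assumptions (Bradic, Wager and Zhu, 2019; Bradic et al., 2019; Liu, Wang and Wang, 2023). We know of no result that gives the exact range of the plain cross-fitted Lasso.

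This paper finds that range at the level of exponents. Write $s=n^a$ and $s_w=n^b$. Under the assumptions stated in the abstract, the test is valid in the regions below. It has worst-case size tending to one when an inequality is strictly reversed.

| Fits | Error | Usual penalty, $0<a\le b<1$ | Any projection, best penalty at or above the usual level |
|---|---|---|---|
| In-sample | $\mathrm E(\epsilon\mid\mathbf X)=0$ | $a<1/2$ | $a<1/2$ |
| In-sample | $\mathrm E(\mathbf X\epsilon)=\mathbf 0$ | $b<1/2$ | $a<1/4$ |
| Cross-fitted | either | $a<1/2$ and $a+2b<2$ | $a<2/5$ |

The last row is the main result. It allows, for example, $(a,b)=(0.49,0.74)$, far outside the product-rate region. The corner $(1/2,3/4)$ also appears in Bradic, Wager and Zhu (2019), for a specially built treatment effect estimator. Validity in the first row, and in the second row at the usual penalty, is essentially known and is included for comparison. The table shows that cross-fitting helps when the error is only uncorrelated and hurts when it is conditionally centered.

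Two earlier ideas enter the proofs. The first is the leverage bias of least squares with many regressors (Cattaneo, Jansson and Ma, 2019; Chang, Kuchibhotla and Rinaldo, 2023). The second is the dyadic argument for stable algorithms of Bousquet, Klochkov and Zhivotovskiy (2020). Chen, Syrgkanis and Austern (2022) used stability for a different purpose, to dispense with sample splitting.

Section 2 gives the setup. Section 3 studies the Lasso residual, Section 4 treats the EL tests, and Section 5 discusses the limits of the results. Assumptions and proofs are in the Appendix.

# 2 Basic setup and notations

Let $(Y_i,\mathbf X_i)$, $i\le n$, be IID copies of a centered vector $(Y,\mathbf X)$ with $\mathbf X\in\mathbb R^p$. Fix $j$ and write $D=X_j$ and $\mathbf Z=\mathbf X_{\setminus j}$. Define $\beta^0$ and $w^0$ by

$$Y=\mathbf X^\intercal\beta^0+\epsilon,\quad \mathrm E(\mathbf X\epsilon)=\mathbf 0;\qquad D=\mathbf Z^\intercal w^0+\eta,\quad \mathrm E(\mathbf Z\eta)=\mathbf 0. \tag{2.1}$$

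Let $\Gamma$, $\Sigma$ and $\Psi$ be the covariance matrices of $(Y,\mathbf X)$, $\mathbf X$ and $\mathbf Z$. Throughout,

$$p\ge n,\qquad L=\log p=n^{o(1)},\qquad \theta=\sqrt{L/n}.$$

The class $\mathcal P(s,s_w)$ consists of the laws that satisfy Assumption 1 in the Appendix and have $\|\beta^0\|_0\le s$ and $\|w^0\|_0\le s_w$, where $s,s_w\ge1$. Taking $s_w=p$ leaves $w^0$ unrestricted. The subclass $\mathcal P_0(s,s_w)$ adds $\mathrm E(\epsilon\mid\mathbf X)=0$.

The Lasso projection is

$$\hat w=\arg\min_v\Big\{\frac1{2n}\sum_{i=1}^n(D_i-\mathbf Z_i^\intercal v)^2+\lambda\|v\|_1\Big\},$$

with ties resolved by the smallest Euclidean norm. Likewise, $\hat\beta$ is the Lasso of $Y$ on $\mathbf X$ with penalty $\mu$. The *usual penalty* is $A\theta$, for a fixed constant $A$ that is large enough given the constant $K$ in Assumption 1.

The estimating function and the EL statistic $\ell=-2\log\mathrm{EL}_n$, in its dual form (Owen, 2001), are

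$$m_i(\beta_j)=(D_i-\mathbf Z_i^\intercal\hat w)(Y_i-D_i\beta_j-\mathbf Z_i^\intercal\hat\beta_{\setminus j}),\qquad \ell(\beta_j)=2\sup_x\sum_{i=1}^n\log\{1+xm_i(\beta_j)\}. \tag{2.2}$$

The supremum is over those $x$ for which every logarithm is defined. The *in-sample* statistic uses all observations for both fits, as in Wang, Zhong and Cui (2018). For the *cross-fitted* statistic, the sample is split into halves and each $m_i$ uses the fits from the opposite half.

Limits are taken along arbitrary sequences of laws in the stated class. The constants $c,C>0$ may change from line to line and depend only on $K$, unless stated otherwise.

# 3 Asymptotic properties of the Lasso projection

Define the vector of population residual covariances

$$\rho(v)=\mathrm E\{\mathbf Z(D-\mathbf Z^\intercal v)\}=\Psi(w^0-v).$$

The optimality conditions of the Lasso bound the sample version of $\rho(\hat w)$ by $\lambda$ in every coordinate. A cross-fitted test depends instead on $\rho(\hat w)$ itself. The relevant model size is

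$$k_\lambda=\Big\lceil L+\sum_l\min\{1,(w_l^0/\lambda)^2\}\Big\rceil\le L+1+\min(s_w,C\lambda^{-2}). \tag{3.1}$$

At the usual penalty, Cauchy–Schwarz bounds $|u^\intercal\rho(\hat w)|$ by a multiple of $(k_\lambda L/n)^{1/2}\|u\|_2$. This is the source of the product-rate condition. The following theorem squares that rate, at the cost of a term already present in the sample.

**Theorem 1.** *Under Assumption 1, let $\lambda\ge A\theta$ and $k_\lambda L^7=o(n)$. With probability tending to one, simultaneously for all $u$,*

$$|u^\intercal\rho(\hat w)|\le2\lambda\|u\|_1+C\frac{k_\lambda L}{n}\|u\|_2. \tag{3.2}$$

*The same holds for $u^\intercal\Sigma(\beta^0-\hat\beta)$, with $(\mu,\beta^0)$ in place of $(\lambda,w^0)$.*

The second term is a leverage effect. Fitting shrinks each residual by a fraction of order at most $k_\lambda L/n$. When this fraction varies across observations, the sample and population covariances separate. The next theorem shows that the effect is real.

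**Theorem 2.** *Under Assumption 1, the penalty $\lambda=(L/n)^{1/3}$ gives $\|\rho(\hat w)\|_\infty\le C(L/n)^{1/3}$ with probability tending to one, whatever $w^0$ is. Conversely, if $K$ is large enough, there are laws satisfying Assumption 1 for which, with probability tending to one,*

$$\inf_{\lambda\ge A\theta}\|\rho(\hat w)\|_\infty\ge cn^{-1/3}.$$

# 4 EL based approaches

## 4.1 Wilks' theorem

Let $w_\lambda$ minimize $\frac12\mathrm E(D-\mathbf Z^\intercal v)^2+\lambda\|v\|_1$. Put

$$z^*=D-\mathbf Z^\intercal w_\lambda,\qquad J=\mathrm E(z^*D),\qquad V=\mathrm E(z^{*2}\epsilon^2).$$

The optimality conditions give $J=\mathrm Ez^{*2}+\lambda\|w_\lambda\|_1\ge\mathrm E\eta^2$. Hence $J$ and $V$ are bounded away from zero and infinity.

**Theorem 3.** *Let $\mu=A\theta$, $\lambda\ge A\theta$ and $k_\lambda L^7=o(n)$, and let the laws belong to $\mathcal P(s,s_w)$. Suppose that one of the following holds.*

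1. *The statistic is in-sample, $\mathrm E(\epsilon\mid\mathbf X)=0$, and $s\lambda\sqrt L\to0$.*
2. *The statistic is in-sample, $s\lambda\sqrt L\to0$, and $k_\lambda L=o(\sqrt n)$.*
3. *The statistic is cross-fitted, $s\lambda\sqrt L\to0$, and $sk_\lambda^2L^3=o(n^2)$.*
4. *The statistic is cross-fitted, $\lambda=A\theta$, $s_wL=o(\sqrt n)$, $s_ws^2L^3=o(n^2)$, and $sL^7=o(n)$.*

*Then, for each fixed $t$,*

$$\ell(\beta_j^0+t/\sqrt n)=\frac1V\Big(n^{-1/2}\sum_{i=1}^nz_i^*\epsilon_i-tJ\Big)^2+o_p(1). \tag{4.1}$$

*In particular, $\ell(\beta_j^0)\xrightarrow{d}\chi_1^2$.*

Thus the test has nontrivial power at distance $n^{-1/2}$, even when $\hat w$ is inconsistent for $w^0$.

By (3.1), Theorem 3 gives every region in the table of Section 1. At the usual penalty, cases 3 and 4 together cover $\min(a,b)<1/2$ and $\min(a,b)+2\max(a,b)<2$. For unrestricted $w^0$, take $\lambda=n^{-\gamma}$ with $a<\gamma<1/2$ in case 1, $a<\gamma<1/4$ in case 2, and $\gamma=2/5$ in case 3.

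## 4.2 Sharpness of the conditions

We say that a test *fails* over a class if some sequence of laws in the class has $\beta_j^0=0$ and $\ell(0)\to\infty$ in probability. The size then tends to one at every nominal level.

**Theorem 4.** *Let $K$ be large enough, and let $s=\lfloor n^a\rfloor$ with $0<a<1$.*

*(i) Take $\lambda=\mu=A\theta$ and $s_w=\lfloor n^b\rfloor$ with $0<b<1$.*

- *If $\min(a,b)>1/2$, both tests fail over $\mathcal P_0(s,s_w)$.*
- *If $b>1/2$, the in-sample test fails over $\mathcal P(s,s_w)$.*
- *If $\min(a,b)+2\max(a,b)>2$, the cross-fitted test fails over $\mathcal P(s,s_w)$. When $a\le b$, it fails even over $\mathcal P_0(s,s_w)$.*

*(ii) In each case below, there is a single sequence of null laws along which the infimum of $\ell(0)$ over all $\lambda,\mu\ge A\theta$ tends to infinity in probability:*

- *the in-sample test over $\mathcal P_0(s,p)$, if $a>1/2$;*
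- *the in-sample test over $\mathcal P(s,p)$, if $a>1/4$;*
- *the cross-fitted test over $\mathcal P_0(s,p)$, if $a>2/5$, where the penalties may differ between halves.*

*In the last case, $\epsilon$ and $\eta$ can be taken standard normal and independent of $\mathbf X$ and $\mathbf Z$, respectively.*

**Remark 1.** Part (ii) covers every data-driven choice of penalties in the stated range. Its last case needs neither misspecification nor heteroscedasticity. Both regressions are linear with Gaussian noise, and the covariates follow a mixture of two Gaussian laws.

**Remark 2.** By part (i), the sparsity condition on the projection in Wang, Zhong and Cui (2018) has the right exponent when the errors are only uncorrelated. By Theorem 3, it can be removed when they are conditionally centered.

# 5 Discussion

We have determined how much sparsity the Lasso-based EL test needs, with and without cross-fitting. The proofs also apply to the studentized score statistic $(\sum m_i)^2/\sum m_i^2$. For a cross-fitted test with a dense projection, the best penalty is polynomially larger than the usual one. The usual penalty then fails for every $a>0$, whereas $\lambda=n^{-2/5}$ works for all $a<2/5$.

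The negative results concern the Lasso with penalties at least $A\theta$ and are not minimax bounds over all procedures. They use non-Gaussian designs. At the usual penalty and with exact sparsity, the example for the boundary $a+2b=2$ has $\mathrm E(\eta\mid\mathbf Z)\ne0$, so a correctly specified projection may allow a larger region. Boundary exponents, sharp logarithmic factors and finite-sample performance are not addressed.

# A Technical assumptions

**Assumption 1.** *For a fixed constant $K$:*

1. *the eigenvalues of $\Gamma$ lie in $[1/K,K]$;*
2. *every linear form of $(Y,\mathbf X)$ with a unit coefficient vector has sub-Gaussian norm at most $K$;*
3. *$\mathrm E\{\epsilon^2(D-\mathbf Z^\intercal v)^2\}\ge1/K$ for every $v$.*

Part 1 implies that $\|\beta^0\|_2$, $\|w^0\|_2$ and $\|w_\lambda\|_2$ are bounded by $C$. Part 3 holds, after enlarging $K$, if $\mathrm E(\epsilon^2\mid\mathbf X)$ is bounded below.

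# B Proofs

We use two standard inequalities.

**(F1)** Consider $n$ IID centered vectors in $\mathbb R^d$ whose unit linear forms have sub-Gaussian norm at most $K$. If $d+t^2\le n$, their sample second-moment matrix is within $C(\sqrt d+t)/\sqrt n$ of its expectation in operator norm, with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.6.1 and its proof).

**(F2)** For martingale differences $\Delta_i$ and $q\ge2$, $\|\sum\Delta_i\|_{L_q}^2\le(q-1)\sum\|\Delta_i\|_{L_q}^2$ (Rio, 2009).

## B.1 Two lemmas

For $I\subset\{1,\dots,n\}$, let $\hat\Gamma_I$ be the sample second-moment matrix with the sum restricted to $I$ and the factor $1/n$ retained. Let $H_I$ be its $\mathbf Z$ block, and define $\hat w_I$ by the same restriction. Put $|v|_k=\|v\|_2+\|v\|_1/\sqrt k$.

Let $kL=o(n)$. Apply (F1) with $t^2=50kL$ to all sets of $2k$ coordinates and all $I$ with $|I|\ge n-2$. Sorting the entries of a vector $v$ splits it into $k$-sparse pieces whose Euclidean norms sum to at most $|v|_k$. We obtain an event $\mathcal E_k$, with $\mathrm P(\mathcal E_k^c)\le e^{-40kL}$, on which

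$$|u^\intercal(\hat\Gamma_I-\Gamma)v|\le C\theta\sqrt k\,|u|_k|v|_k\quad\text{for all }u,v\text{ and all }|I|\ge n-2. \tag{B.1}$$

Since $\theta\sqrt k\to0$, it follows that $v^\intercal H_Iv\asymp\|v\|_2^2$ whenever $\|v\|_1\le C\sqrt k\|v\|_2$.

The first lemma is a version of the standard Lasso analysis (Bickel, Ritov and Tsybakov, 2009). It applies equally to $\hat\beta$.

**Lemma 1.** *Let $\lambda\ge A\theta$ and $kL=o(n)$. Suppose that $|S|\le k$ and $\|w^0_{S^c}\|_2\le\lambda\sqrt k$. On $\mathcal E_k$, for all $|I|\ge n-2$,*

$$\|\hat w_I-w_S^0\|_2\le C\lambda\sqrt k,\qquad\|\hat w_I-w_S^0\|_1\le C\lambda k,$$

$$\|\hat w_I\|_0+\|w_\lambda\|_0\le Ck,\qquad\|\hat w_I-w_\lambda\|_2\le C\theta\sqrt k.$$

*In particular, $\|\hat w_I\|_2\le C$.*

*Proof.* Write $\Delta=\hat w_I-w_S^0$ and $e=n^{-1}\sum_{i\in I}\mathbf Z_i(D_i-\mathbf Z_i^\intercal w_S^0)$. The population counterpart of $e$ is $\Psi w^0_{S^c}$. By (B.1), for $A$ large,

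$$|v^\intercal e|\le\tfrac\lambda2\|v\|_1+C\lambda\sqrt k\|v\|_2\quad\text{for all }v.$$

The vector $g=e-H_I\Delta$ is a subgradient of $\lambda\|\cdot\|_1$ at $\hat w_I$. Hence $g^\intercal\Delta\ge\lambda(\|\Delta\|_1-2\sqrt k\|\Delta\|_2)$, and

$$\Delta^\intercal H_I\Delta+\tfrac\lambda2\|\Delta\|_1\le C\lambda\sqrt k\|\Delta\|_2.$$

Thus $\|\Delta\|_1\le C\sqrt k\|\Delta\|_2$, and the first two bounds follow.

Next let $v=\operatorname{sign}(\hat w_I)$ and $m=\|\hat w_I\|_0$. Using (B.1) again,

$$\lambda m=v^\intercal e-v^\intercal H_I\Delta\le\tfrac\lambda2m+C\lambda\sqrt{km}+C\theta\sqrt k\,\lambda m.$$

Therefore $m\le Ck$. The same argument with population moments bounds $\|w_\lambda\|_0$.

Finally, $\delta=\hat w_I-w_\lambda$ is $Ck$-sparse. Monotonicity of the subgradient and (B.1) give

$$\delta^\intercal H_I\delta\le\delta^\intercal\Big\{n^{-1}\sum_{i\in I}\mathbf Z_iz_i^*-\rho(w_\lambda)\Big\}\le C\theta\sqrt k\|\delta\|_2.\qquad\square$$

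The second lemma is the argument of Bousquet, Klochkov and Zhivotovskiy (2020) in $L_q$ form; see also Yuan and Li (2023).

**Lemma 2.** *Let $O_1,\dots,O_n$ be independent, and let $f_1,\dots,f_n$ be functions of them with $\mathrm E(f_i\mid O_{\setminus i})=0$. Suppose that $q\ge2$ and $\|f_i-\mathrm E(f_i\mid O_{\setminus m})\|_{L_q}\le\kappa$ for all $m\ne i$. Then*

$$\Big\|\sum_i\{f_i-\mathrm E(f_i\mid O_i)\}\Big\|_{L_q}\le2qn\kappa\lceil\log_2n\rceil.$$

*Proof.* For $0\le t\le\lceil\log_2n\rceil$, partition the indices into consecutive blocks of length $2^t$, the last possibly shorter. Let $f_i^t$ be the conditional expectation of $f_i$ given $O_i$ and all observations outside the block containing $i$. The first of these is $f_i$ and the last is $\mathrm E(f_i\mid O_i)$.

The difference $f_i^t-f_i^{t+1}$ is a sum of at most $2^t$ martingale differences. Each is a conditional expectation of some $f_i-\mathrm E(f_i\mid O_{\setminus m})$. By (F2), its $L_q$ norm is at most $\sqrt{q2^t}\,\kappa$.

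Given the observations outside a block of level $t$, the differences $f_i^t-f_i^{t+1}$ for $i$ in that block are independent and centered. By (F2), their sum has $L_q$ norm at most $q2^t\kappa$. Summing over at most $2n/2^t$ blocks and then over $t$ proves the lemma. $\square$

## B.2 Proof of Theorem 1

Put $k=k_\lambda$, $q=\lceil L\rceil$ and $O_i=(D_i,\mathbf Z_i)$. Lemma 1 applies with $S=\{l:|w_l^0|>\lambda\}$.

*Step 1: stability.* Let $|I|\ge n-1$ and $m\in I$. Write $\delta=\hat w_I-\hat w_{I\setminus m}$ and $r^\circ=D_m-\mathbf Z_m^\intercal\hat w_{I\setminus m}$. Monotonicity of the subgradient gives

$$\delta^\intercal H_I\delta\le n^{-1}r^\circ\,\mathbf Z_m^\intercal\delta.$$

On $\mathcal E_k$ the vector $\delta$ is $Ck$-sparse, so

$$\|\delta\|_2\le\frac{C\sqrt k}n|r^\circ|\,\|\mathbf Z_m\|_\infty,\qquad|\mathbf Z_m^\intercal\delta|\le\frac{Ck}n|r^\circ|\,\|\mathbf Z_m\|_\infty^2. \tag{B.2}$$

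Off $\mathcal E_k$, use $\|\hat w_I\|_2\le\|\hat w_I\|_1\le\sum_iD_i^2/(2n\lambda)$. This bound has $L_{4q}$ norm at most $Cn$. Also $\mathrm P(\mathcal E_k^c)^{1/(4q)}\le p^{-5}$, because $k\ge L$. By Hölder's inequality, $\|\hat w_I\|_2$ has bounded $L_{2q}$ norm for every $|I|\ge n-2$.

Since $\hat w_{I\setminus m}$ is independent of $O_m$, both $r^\circ$ and $\|\mathbf Z_m\|_\infty$ have $L_{2q}$ norm at most $C\sqrt L$. Treating $\mathcal E_k^c$ as before, we obtain

$$\big\|\,\|\delta\|_2\big\|_{L_q}\le CL\sqrt k/n. \tag{B.3}$$

*Step 2: decomposition.* Let $\hat w^{(i)}$ omit observation $i$, and put

$$\delta_i=\hat w-\hat w^{(i)},\qquad r_i=D_i-\mathbf Z_i^\intercal\hat w,\qquad r_i^\circ=D_i-\mathbf Z_i^\intercal\hat w^{(i)}.$$

Then, identically,

$$\rho(\hat w)=\frac1n\sum_i\mathbf Z_ir_i+\frac1n\sum_i\mathbf Z_i(\mathbf Z_i^\intercal\delta_i)-\frac1n\sum_i\Psi\delta_i+\frac1n\sum_i\{\rho(\hat w^{(i)})-\mathbf Z_ir_i^\circ\}. \tag{B.4}$$

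The first term has sup norm at most $\lambda$.

With probability tending to one, $\mathcal E_k$ holds, $\max_i\|\mathbf Z_i\|_\infty^2\le CL$, and $\sum_ir_i^2\le\sum_iD_i^2\le Cn$. Then (B.2) gives $|r_i^\circ-r_i|\le C(kL/n)|r_i^\circ|$, so $|r_i^\circ|\le2|r_i|$. By Cauchy–Schwarz and (B.1), the inner product of $u$ with the second term is at most

$$C\frac{kL}n|u|_k=C\frac{kL}n\|u\|_2+o(\theta)\|u\|_1.$$

By (B.2), the third term has Euclidean norm at most $C\sqrt{kL}/n$.

*Step 3: the fourth term.* Fix a coordinate $l$, and let $f_i=\rho_l(\hat w^{(i)})-Z_{il}r_i^\circ$. Then $\mathrm E(f_i\mid O_{\setminus i})=0$.

Deleting observation $m\ne i$ from $\hat w^{(i)}$ produces a variable that does not depend on $O_m$. It differs from $f_i$ by

$$Z_{il}\mathbf Z_i^\intercal\delta-(\Psi\delta)_l,$$

where $\delta$ is independent of $O_i$ and satisfies (B.3). Given $\delta$, this difference has $L_q$ norm at most $Cq\|\delta\|_2$. Lemma 2 therefore applies with $\kappa=CL^2\sqrt k/n$ and gives

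$$\Big\|\frac1n\sum_i\{f_i-\mathrm E(f_i\mid O_i)\}\Big\|_{L_q}\le CL^4\sqrt k/n=o(\theta).$$

By Markov's inequality, this average exceeds $\theta$ in absolute value with probability at most $p^{-2}$.

Since $f_i$ is affine in $\hat w^{(i)}$, the variable $\mathrm E(f_i\mid O_i)$ is obtained by replacing $\hat w^{(i)}$ with its mean, which has bounded norm. These variables are independent, centered and uniformly sub-exponential. By Bernstein's inequality, their average is at most $C\theta$ in absolute value with probability $1-p^{-2}$.

A union bound over $l$ shows that the fourth term of (B.4) has sup norm at most $C\theta$ with probability tending to one. Taking $A$ large proves (3.2). The proof for $\hat\beta$ is identical. $\square$

## B.3 Proof of Theorem 3

Constants here may depend on $A$. Write $k=k_\lambda$, $\delta=\hat w-w_\lambda$, $h=(\beta^0-\hat\beta)_{\setminus j}$ and $z_i=D_i-\mathbf Z_i^\intercal\hat w$. By Lemma 1, with probability tending to one,

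$$\|\delta\|_2\le C\theta\sqrt k,\qquad\|\delta\|_0\le Ck,\qquad\|h\|_2\le C\theta\sqrt s,\qquad\|h\|_1\le C\theta s.$$

We have $m_i(\beta_j^0+t/\sqrt n)=z_i^*\epsilon_i+R_i$, where

$$R_i=-\epsilon_i\mathbf Z_i^\intercal\delta+z_i(\mathbf Z_i^\intercal h-tD_i/\sqrt n).$$

It suffices to prove

$$\sum_iR_i^2=o_p(n),\qquad n^{-1/2}\sum_iR_i=-tJ+o_p(1). \tag{B.5}$$

Indeed, the variables $z_i^*\epsilon_i$ are IID and centered, with bounded fourth moments. Thus (B.5) gives $\max_i|m_i|=o_p(\sqrt n)$ and $n^{-1}\sum m_i^2=V+o_p(1)$. Uniformly for bounded $y$,

$$2\sum_i\log(1+ym_i/\sqrt n)=2yn^{-1/2}\sum_im_i-y^2V+o_p(1).$$

Concavity in $y$ yields (4.1), and Lyapunov's theorem gives the chi-square limit.

*Cases 1 and 2.* We have $\sum z_i^2=O_p(n)$ and $\max_i|\mathbf Z_i^\intercal h|=O_p(s\theta\sqrt L)=o_p(1)$. Moreover, $\sum(\mathbf Z_i^\intercal\delta)^2=O_p(kL)$ and $\max_i\epsilon_i^2=O_p(L)$. These prove the first part of (B.5).

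For the second part, $n^{-1}\sum z_iD_i=J+o_p(1)$. The optimality conditions give

$$n^{-1/2}\Big|\sum_iz_i\mathbf Z_i^\intercal h\Big|\le\sqrt n\,\lambda\|h\|_1=O_p(s\lambda\sqrt L)=o_p(1).$$

It remains to bound $\sum\epsilon_i\mathbf Z_i^\intercal\delta$. In case 2, its absolute value is at most $\|\delta\|_1\|\sum\mathbf Z_i\epsilon_i\|_\infty=O_p(kL)=o_p(\sqrt n)$.

In case 1, it is centered given the design, because $\delta$ depends only on the design. Jensen's inequality shows that $\mathrm E(\epsilon^2\mid\mathbf X)$ is sub-exponential. The conditional variance of the sum is therefore $O_p(kL^2)=o_p(n)$.

*Cases 3 and 4.* Given the opposite half, the $R_i$ in one half are IID. Their second moment is $o_p(1)$, and their mean is

$$h^\intercal\rho(\hat w)-tn^{-1/2}\{J+o_p(1)\}.$$

So (B.5) follows once $\sqrt n\,h^\intercal\rho(\hat w)=o_p(1)$. In case 3, Theorem 1 gives

$$\sqrt n\,h^\intercal\rho(\hat w)=O_p\big(s\lambda\sqrt L+k\sqrt s\,L^{3/2}/n\big)=o_p(1).$$

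In case 4, put $\Delta=\beta^0-\hat\beta$. Let $v\in\mathbb R^p$ be $w^0-\hat w$ with a zero inserted in position $j$, and let $e_j$ be the $j$th unit vector. Then

$$h^\intercal\rho(\hat w)=v^\intercal\Sigma\Delta-(v^\intercal\Sigma e_j)\,(\Sigma^{-1}e_j)^\intercal\Sigma\Delta.$$

Lemma 1 gives $\|v\|_1=O_p(s_w\theta)$ and $\|v\|_2=O_p(\sqrt{s_w}\,\theta)$. The vector $\Sigma^{-1}e_j$ has bounded norm and at most $s_w+1$ nonzero entries. Apply Theorem 1 for $\hat\beta$ in the directions $v$ and $\Sigma^{-1}e_j$. This yields

$$\sqrt n\,h^\intercal\rho(\hat w)=O_p\big\{s_wL/\sqrt n+(s+L)\sqrt{s_w}\,L^{3/2}/n\big\}=o_p(1).\qquad\square$$

## B.4 A family of laws

Let $1\le d\le k$, with $k\to\infty$ and $kL=o(n)$. Divide $\mathbf Z$ into blocks of sizes $k$, $d$ and $p-1-k-d$. Let $u_1,u_2,u_3$ be the unit vectors with equal positive entries on the respective blocks, extended by zeros when needed.

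Take the following variables independent: $B\sim\text{Bernoulli}(1/2)$, standard normal scalars $\eta_0,\eta_1,\epsilon_0$, and standard normal vectors $N_1,N_2,N_3$ of the three block sizes. Put $\xi=(2B-1)\eta_1$ and $\mathbf Z^{(1)}=\sqrt2BN_1$. There are two models:

- **Model I:** $\mathbf Z^{(2)}=N_2$ and $\epsilon=\epsilon_0-\xi$.
- **Model II:** $\mathbf Z^{(2)}=\xi u_2+(I-u_2u_2^\intercal)N_2$ and $\epsilon=\epsilon_0$.

Each has a *sparse version*, with $\mathbf Z^{(3)}=N_3$, and a *dense version*, with $\mathbf Z^{(3)}=\eta_1u_3+(I-u_3u_3^\intercal)N_3$. In all cases,

$$D=(u_1+u_2)^\intercal\mathbf Z+\eta_0+\eta_1,\qquad Y=\theta\sqrt d\,u_2^\intercal\mathbf Z+\epsilon.$$

Since $\mathrm E(\xi\eta_1)=0$, we have $\Psi=I$, $\mathrm E(\mathbf X\epsilon)=\mathbf 0$, $\beta_j^0=0$ and $\|\beta^0\|_0=d$. In the sparse version, $w^0=u_1+u_2$ has $k+d$ nonzero entries. In the dense version, $w^0=u_1+u_2+u_3$ and $\eta=\eta_0$ is independent of $\mathbf Z$. In Model II, $\epsilon$ is independent of $\mathbf X$.

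These laws satisfy Assumption 1 with an absolute constant. Part 1 holds because $(Y,\mathbf X)$ is a triangular transformation, with bounded coefficient vectors, of the uncorrelated variables $(\epsilon,\eta,\mathbf Z)$. Part 2 holds because the law given $B$ is centered Gaussian with bounded covariance. Part 3 follows from the independent component $\epsilon_0$.

Let $\mathbf U$ consist of the first two blocks. Put $v^0=u_1+u_2$ and $\tilde\eta=\eta_0+\eta_1$, so that $D=\mathbf U^\intercal v^0+\tilde\eta$. Let $\hat v_\lambda$ be the Lasso of $D$ on $\mathbf U$ alone, with residuals $r_i$. Define

$$g=\frac1n\sum_i\mathbf U_ir_i,\qquad x=\frac1n\sum_i\mathbf U_i\xi_i-\mathrm E(\mathbf U\xi),\qquad P_\lambda=u_2^\intercal g,\qquad T_\lambda=x^\intercal(\hat v_\lambda-v^0).$$

Here $P_\lambda$ measures the effect of shrinkage and $T_\lambda$ the effect of leverage.

**Lemma 3.** *There is a constant $c_0>0$ such that the following hold with probability tending to one, simultaneously for all $\lambda,\mu\ge A\theta$.*

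*(a) $P_\lambda\ge\frac12\min(\lambda\sqrt d,1)$ and $|T_\lambda|\le Ck/n+\theta$.*

*(b) If $d=o(k)$ and $\lambda\le c_0k^{-1/2}$, then $T_\lambda\ge k/(2n)-\theta$.*

*(c) $\hat w=(\hat v_\lambda,0)$, $\hat\beta_{\setminus j}=0$, and $|n^{-1}\sum_i\epsilon_{0i}r_i|\le C\theta$.*

*Proof.* Put $F=n^{-1}\sum\mathbf U_i\mathbf U_i^\intercal-I$ and $y=n^{-1}\sum\mathbf U_i\tilde\eta_i$. By (F1) and Chebyshev's inequality, with probability tending to one,

$$\|F\|_{\rm op}+\|x\|_2+\|y\|_2\le C\sqrt{k/n},\qquad|u_1^\intercal x|+|u_2^\intercal x|\le\theta,\qquad\sum_iD_i^2\le Cn.$$

On this event, $\|\hat v_\lambda\|_2\le C$ for all $\lambda$. Also

$$\hat v_\lambda+g=v^0+\pi,\qquad\pi=y+F(v^0-\hat v_\lambda),\qquad\|\pi\|_2\le C\sqrt{k/n}=o(1).$$

By the optimality conditions, $g$ is $v^0+\pi$ clipped to $[-\lambda,\lambda]$, and $\hat v_\lambda$ is its soft threshold at $\lambda$.

(a) For $l$ in the second block, clipping gives

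$$g_l\ge\min(\lambda,d^{-1/2})(1-2\sqrt d\,|\pi_l|).$$

Summing yields $P_\lambda\ge\min(\lambda\sqrt d,1)(1-2\|\pi\|_2)$.

The vector $\hat v_\lambda$ is within $\|\pi\|_2$ of the soft threshold of $v^0$. The latter differs from $v^0$ by a combination of $u_1$ and $u_2$ with coefficients in $[-1,0]$. This proves the bound on $|T_\lambda|$.

(b) Take $c_0\le1/2$. Every entry of $v^0$ is at least $k^{-1/2}\ge2\lambda$. Thus $g_l=\lambda$ unless $|\pi_l|>k^{-1/2}/2$, and so

$$\|g-\lambda\mathbf 1\|_2\le4\lambda\sqrt k\,\|\pi\|_2\le4c_0\|\pi\|_2.$$

Moreover, $\|v^0-\hat v_\lambda\|_2\le\|g\|_2+\|\pi\|_2\le2c_0$ for large $n$, and $|\lambda x^\intercal\mathbf 1|\le c_0\theta$. Since $\hat v_\lambda-v^0=\pi-g$,

$$T_\lambda=x^\intercal y+x^\intercal F(v^0-\hat v_\lambda)-x^\intercal g\ge x^\intercal y-Cc_0k/n-\theta.$$

The first block vanishes when $B=0$, and $\xi=\eta_1$ when $B=1$. Given all $(B_i,\eta_{0i},\eta_{1i})$, the pairs $(x_l,y_l)$ in this block are IID centered Gaussian. Their variances are $O_p(1/n)$, and their covariance is

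$$2n^{-2}\sum_iB_i\eta_{1i}\tilde\eta_i=\{1+o_p(1)\}/n.$$

The second block contributes $O_p(d/n)$ to $x^\intercal y$. Hence $x^\intercal y=\{1+o_p(1)\}k/n$. Choosing $c_0$ small proves (b).

(c) Strong convexity gives $\|\hat v_\lambda-\hat v_{\lambda'}\|_2\le C\sqrt k|\lambda-\lambda'|$, and $\hat v_\lambda=0$ for $\lambda\ge C$. Uniform bounds in $\lambda$ therefore reduce to a grid of mesh $n^{-2}$ with $O(n^2)$ points.

Each coordinate of the third block is $O(n^{-1/2})\eta_1$ plus a centered Gaussian variable of variance at most one, independent of $(\mathbf U,D,\eta_1)$. Conditional Gaussian bounds and a union bound give

$$\sup_\lambda\Big\|\frac1n\sum_i\mathbf Z_i^{(3)}r_i\Big\|_\infty\le C\theta$$

with probability tending to one. The same argument applies to $\epsilon_0$. For $A$ large, $(\hat v_\lambda,0)$ satisfies the optimality conditions strictly on the third block, so it equals $\hat w$.

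Finally, let $\hat\tau$ be the Lasso coefficient of $Y$ on $D$ alone, with penalty $\mu$. Since $\mathrm E(DY)=\theta\sqrt d$, we have $|\hat\tau|\le C\theta\sqrt d$ with probability tending to one. Also $\|\mathrm E(\mathbf ZY)\|_\infty=\theta$ and $\|\mathrm E(\mathbf ZD)\|_\infty=d^{-1/2}$. Bernstein's inequality gives

$$\Big\|\frac1n\sum_i\mathbf Z_i(Y_i-\hat\tau D_i)\Big\|_\infty\le C\theta<\mu.$$

Hence $\hat\beta_{\setminus j}=0$. $\square$

## B.5 Proofs of Theorems 2 and 4

All bounds below hold with probability tending to one, uniformly in $\lambda,\mu\ge A\theta$. By Lemma 3(c), $m_i(0)=(D_i-\mathbf U_i^\intercal\hat v_\lambda)Y_i$. Hence $Q=\sum m_i(0)^2\le CnL$ for both statistics.

Let $\bar m$ be the average of the $m_i(0)$. In (2.2), take $1/(2\sqrt Q)$ as the multiplier and use $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. When $\bar m>0$, this gives

$$\ell(0)\ge\frac{n\bar m}{\sqrt Q}-\frac12\ge c\,\frac{\bar m}\theta-\frac12.$$

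Thus a test fails whenever $\bar m/\theta\to\infty$.

We use the identity

$$\frac1n\sum_i\xi_ir_i=\frac1n\sum_i\xi_i\tilde\eta_i+\mathrm E(\mathbf U\xi)^\intercal(v^0-\hat v_\lambda)-T_\lambda.$$

The first term on the right is at most $\theta$ in absolute value. In Model I, $\mathrm E(\mathbf U\xi)=0$. For the in-sample statistic, it follows that

$$\bar m/\theta\ge\sqrt d\,P_\lambda+T_\lambda/\theta-C\quad\text{in Model I}, \tag{B.6}$$

$$\bar m/\theta\ge\sqrt d\,P_\lambda-C\quad\text{in Model II}. \tag{B.7}$$

In Model II, $\xi=u_2^\intercal\mathbf U$. The left side of the identity is then $P_\lambda$, and $\mathrm E(\mathbf U\xi)=u_2$. Consequently,

$$u_2^\intercal\rho(\hat w)\ge P_\lambda+T_\lambda-\theta. \tag{B.8}$$

Given the fits, a fresh score has mean $\theta\sqrt d\,u_2^\intercal\rho(\hat w)$. By Bernstein's inequality on the grid used in Lemma 3, the average over a held-out half is within $C\theta$ of this mean. So in Model II the average score in each half satisfies

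$$\bar m_{\rm half}/\theta\ge\sqrt d\,(P_\lambda+T_\lambda)-C, \tag{B.9}$$

where $P_\lambda$ and $T_\lambda$ are computed on the opposite half. Replacing $n$ by $n/2$ in Lemma 3 changes only constants.

*Theorem 2 and the exponent $2/5$.* The upper bound in Theorem 2 follows from (3.1) and (3.2).

For the lower bounds, use the dense version of Model II, with $d\le\sqrt n$ and $k=\lfloor\tau(n^2d)^{1/3}\rfloor$ for a small constant $\tau>0$. If $\lambda\le c_0k^{-1/2}$, Lemma 3 gives $P_\lambda+T_\lambda\ge ck/n-C\theta$. Otherwise it gives

$$P_\lambda+T_\lambda\ge\tfrac12c_0\sqrt{d/k}-Ck/n-C\theta.$$

Here $k/n\sim\tau(d/n)^{1/3}$ and $\sqrt{d/k}\sim\tau^{-1/2}(d/n)^{1/3}$. For $\tau$ small enough,

$$\inf_{\lambda\ge A\theta}(P_\lambda+T_\lambda)\ge c(d/n)^{1/3}.$$

With $d=1$, (B.8) completes the proof of Theorem 2. With $d=\lfloor n^{a'}\rfloor$ and $2/5<a'<\min(a,1/2)$, the right side of (B.9) is at least $cd^{5/6}n^{-1/3}-C\to\infty$. This proves the last case of Theorem 4(ii).

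*The exponent $1/4$.* Use Model I with $d=\lfloor n^{a'}\rfloor$, $1/4<a'<\min(a,1/2)$, and $k=\lfloor\tau(d^2nL)^{1/3}\rfloor$. By Lemma 3, the right side of (B.6) is at least

$$\frac{k}{2n\theta}-C\quad\text{if }\lambda\le c_0k^{-1/2},\qquad\frac{c_0d}{2\sqrt k}-\frac{Ck}{n\theta}-C\quad\text{otherwise}.$$

For $\tau$ small, both are at least $cd^{2/3}(nL)^{-1/6}-C\to\infty$.

*The exponent $1/2$.* Use the sparse version of Model II with $d=k=\lfloor n^{a'}\rfloor$, where $1/2<a'<\min(a,2/3)$. For part (i), also take $a'<b$. Then $\sqrt d\,P_\lambda\ge cd\theta\to\infty$ and $\sqrt d\,|T_\lambda|\to0$. Hence (B.7) and (B.9) both diverge. This completes part (ii) and proves the first claim of part (i).

*The remaining claims of part (i).* Now $\lambda=A\theta$, so $\lambda\le c_0k^{-1/2}$ for large $n$.

If $b>1/2$, use the sparse version of Model I with $d=1$ and $k=\lfloor s_w/2\rfloor$. The right side of (B.6) is at least $k/(2\sqrt{nL})-C\to\infty$.

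If $a\le b$ and $a+2b>2$, choose $a'<a$ with $a'+2b>2$. Use the sparse version of Model II with $d=\lfloor n^{a'}\rfloor$ and $k=\lfloor s_w/2\rfloor$. The right side of (B.9) is at least $c\sqrt d\,k/n-C\to\infty$.

Finally, suppose that $a>b$ and $b+2a>2$. We may assume $b\le1/2$, since otherwise the first claim applies. Choose $b'<b$ with $b'+2a>2$. Take the sparse version of Model II with $d=\lfloor n^{b'}\rfloor$ and $k=\lfloor s/2\rfloor$, and exchange the roles of $Y$ and $D$.

The new regression error is $\tilde\eta$. It is uncorrelated with $(Y,\mathbf Z)$ and contains the independent component $\eta_0$. So the new law is a null law in $\mathcal P(s,s_w)$.

The new Lasso projection is zero, because $\|n^{-1}\sum\mathbf Z_iY_i\|_\infty\le C\theta$. The new outcome Lasso is $\hat v_\lambda$ padded by zeros, because $d\theta\to0$ gives

$$\Big|\frac1n\sum_iY_ir_i\Big|\le\theta d\lambda+C\theta<\lambda.$$

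The scores $m_i(0)$ are therefore unchanged by the exchange, and (B.9) again diverges. $\square$
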